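# A Square-Root Threshold for Markov Chain Source Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian transfer learning averages over the $2^K$ subsets of $K$ auxiliary studies, and for large $K$ the average is computed by Markov chain Monte Carlo. We study this computation in a correctly specified conjugate regression model in which $K$, the dimension $p$ and the source sample size $n$ grow together, and a polynomially small fraction of the sources is informative. There is a threshold at $n=\sqrt p$. Above it, the collapsed Gibbs sampler converges in polynomial time. In a range of exponents immediately below it, every reversible local sampler needs $\exp(p^c)$ steps. The class includes block updates, informed proposals, and simulated or parallel tempering over a subpolynomial range of temperatures. The bound holds from the empty configuration and, for the Gibbs sampler, from any start chosen without seeing the data. It holds where the posterior is concentrated on the informative set, model averaging attains the oracle error, and a linear-time statistic finds that set. The sampler's estimate of the target nevertheless gains nothing from the sources. The proof rests on a general inequality: what a reversible chain learns about a hidden subset is bounded by its sensitivity to single elements times its initial free energy, with only logarithmic dependence on running time. It also gives a cold-start lower bound for the Gaussian planted submatrix posterior.

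**Keywords:** Bayesian model averaging; detailed balance; entropy dissipation; Gibbs sampler; planted submatrix; source selection; tempering; transfer learning.

## 1 Introduction

Let $\mathcal D_0=(X_0,y_0)$ be a small target study with coefficient $\beta\in\mathbb R^p$, and let $\mathcal D_1,\dots,\mathcal D_K$ be sources with $n<p$ observations each. An unknown set $A$ of sources is informative about $\beta$. Jamshidian and Telesca (2025) put a prior on this set and report

$$p(\beta\mid\mathcal D)=\sum_{S\subseteq[K]}p(\beta\mid\mathcal D,S)\,p(S\mid\mathcal D),\tag{1}$$

computed by a sampler that flips one source at a time.

Polson and Zantedeschi (2026) point out that disappointing output from such a sampler can come from either the posterior or the chain. They separate the two at $K=10$ by enumerating (1). They recommend a separate coefficient vector for each excluded source, and they observe that evidence for inclusion then comes from mutual coherence among the pooled sources. They leave open the regime in which $p$, $n$ and $K$ all grow. Enumeration is unavailable there, so the method's performance depends on what a sampler returns.

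We show that the posterior and the chain differ sharply in that regime. Two informative sources supply about

$$a=n^2/p$$

nats of evidence for each other. The posterior adds this evidence over all pairs and can be decisive when $a$ is tiny. A chain in detailed balance fails to add it up.

### 1.1 Contributions

(i) *Reversible source selection has a threshold at $n=\sqrt p$.* Theorem 3 gives polynomial convergence above the threshold and a stretched-exponential lower bound just below it. The lower bound covers a whole class of samplers, started as they are in practice.

(ii) *The failure belongs to the sampler, and it reaches the target.* In an open set of scalings the posterior is consistent and $A$ can be found in linear time (Proposition 2), while the sampler loses the entire benefit of transfer (Corollary 4).

(iii) *Reversible chains cannot amplify weak evidence.* Theorem 5 bounds the probability that a reversible chain collects many elements of a hidden set. It requires no bottleneck and no description of the modes. Corollary 9 applies it outside regression.

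### 1.2 Related work and outline

Statistical limits for transfer from unknown informative sources are studied by Li et al. (2022) and Chakraborty and Maity (2026), among others. For variable selection, Yang et al. (2016) show that posterior concentration need not imply rapid mixing, and give conditions under which mixing is rapid. Woodard et al. (2009) give conditions for slow mixing of tempered chains.

Most lower bounds for planted problems exhibit a bottleneck. They apply to a worst-case start, or to a start drawn from equilibrium inside a trap (Jerrum, 1992; Gamarnik et al., 2021; Ben Arous et al., 2023), and leave open whether an ordinary run enters the trap. The closest result to ours is that of Chen et al. (2023), who prove failure from the empty set for the Metropolis process on cliques. Their argument counts cliques, and the weight of a clique depends only on its size. Here the weights form a disordered, real-valued landscape. We know of no earlier cold-start bound for such a posterior on subsets in a regime where an efficient algorithm succeeds.

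Several ingredients have precedents. Liu et al. (2024) use the finite entropy budget of a reversible chain to prove that slow chains can still succeed. Entropy bounds for perturbed diffusions appear in Bogachev et al. (2016), and dissipation bounds on the response to rate perturbations in Ptaszyński et al. (2024). Lemma 6 is a bound of this type. Controlling mutual information one coordinate at a time comes from algorithmic stability (Raginsky et al., 2016). The idea that better discrimination costs free energy goes back to Hopfield (1974). Our contribution is to obtain from these ideas a hitting-time bound for planted problems, and to verify it for source selection.

Section 2 defines the model and the samplers. Section 3 states the threshold, and Section 4 gives the general inequality behind it. Section 5 discusses consequences and limits. All proofs are in the appendix.

## 2 Setup

### 2.1 The model

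We use the conjugate model of Polson and Zantedeschi (2026) with source-specific nuisance coefficients, scaled to keep the signal bounded. Fix $\tau,\tau_\delta>0$ and put $g=\tau/p$ and $g_\delta=\tau_\delta/p$. Independently,

$$w,v_1,\dots,v_K\sim\mathcal N(0,gI_p),\qquad \delta\sim\mathcal N(0,g_\delta I_p),$$

and $\beta=w+\delta$. Each source belongs to $A$ independently with probability $\pi=m/K$. The data are

$$y_0=X_0\beta+\varepsilon_0,\qquad y_k=\begin{cases}X_kw+\varepsilon_k,&k\in A,\\ X_kv_k+\varepsilon_k,&k\notin A,\end{cases}\tag{2}$$

where all designs and errors have independent standard normal entries. We let $p\to\infty$ with

$$n=\lfloor p^{\nu}\rfloor,\qquad K=\lfloor p^{\kappa}\rfloor,\qquad m=p^{\alpha},\qquad 0<\nu<1,\quad 0<\alpha<\kappa .$$

The target size satisfies $n_0\le n$ and $n_0n\le p^{1-c_0}$ for some $c_0>0$, so the target is too small to screen individual sources.

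Let $\mathbb P_S$ be the law of the data given $A=S$, and let

$$h(S)=\log\frac{d\mathbb P_S}{d\mathbb P_\emptyset}(\mathcal D).$$

We call $h$ the *table* of log Bayes factors. The entry $h(S)$ involves only the target and the sources in $S$. The posterior is $p(S\mid\mathcal D)\propto q(S)e^{h(S)}$.

The analyst's prior $q$ may be any prior under which adding one source changes $q$ by a factor in $[p^{-C_0},p^{C_0}]$, for a constant $C_0$. This includes the true prior, inclusion probability $1/2$, and the beta-binomial prior.

### 2.2 The samplers

The *Gibbs sampler* picks $k$ uniformly and resamples its membership in $S$ from the posterior, with all coefficients integrated out. The lower bound covers a much larger class. Let $1\le\Lambda=p^{o(1)}$.

**Definition 1 (Reversible local sampler).** A state is $x=(S_1,\dots,S_R,\xi)$, with $R\le\Lambda$ and $\xi$ in a finite set. Its weight is

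$$W_h(x)=\varpi(\xi)\prod_{i=1}^R q(S_i)\,e^{b_i(\xi)h(S_i)},\qquad \varpi(\xi)>0,\quad 1/\Lambda\le b_i(\xi)\le1 .$$

A sampler is a rule, fixed before seeing the data, that assigns to each real table $h$ a transition matrix $P_h$ with three properties.

- **(R)** $P_h$ is reversible with respect to $W_h$.
- **(L)** One step changes each $S_i$ by at most $\Lambda$ elements. The row $P_h(x,\cdot)$ depends only on entries $h(S)$ with $S$ within Hamming distance $\Lambda$ of some $S_i$.
- **(S)** For $x\ne x'$, either $P_h(x,x')=0$ for all $h$, or it is positive for all $h$. In the latter case, for each $h$ there are numbers $\omega(S)\ge0$ with $\sum_S\omega(S)\le\Lambda$ such that, whenever $\|h'-h\|_\infty\le1$,
$$\Big|\log\frac{P_{h'}(x,x')}{P_h(x,x')}\Big|\le\sum_S\omega(S)\,|h'(S)-h(S)| .$$

A *cold start* is a state $x_0=(S_1,\dots,S_R,\xi_0)$ chosen independently of the data and of $A$, with $|S_i|\le\Lambda/a$ and $\sum_\xi\varpi(\xi)\le e^{\Lambda/a}\varpi(\xi_0)$.

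Condition (S) says that the sampler responds smoothly to Bayes factors, as Metropolis and Gibbs updates do. The class contains add-delete-swap moves and block Gibbs updates. It contains the informed proposals of Zanella (2020) with square-root or Barker weighting, since the derivatives of their log normalizers are bounded by proposal probabilities. Taking $\xi$ to be a temperature, or an assignment of temperatures to replicas, gives simulated tempering with preset weights and random-scan parallel tempering.

## 3 The threshold

We first record that the statistical problem is easy well below $n=\sqrt p$. Put $z_k=X_k^\top y_k$, let $u_k$ be the unit vector along $\sum_{j\ge1,\,j\ne k}z_j$, and set

$$\widehat A=\{k:\ u_k^\top z_k>\sqrt n\,\log p\}.\tag{3}$$

Computing $\widehat A$ takes $O(Knp)$ operations, linear in the size of the data.

**Proposition 2 (The posterior is correct and accessible).**

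(a) *If $\alpha>1-2\nu$, then $p(A\mid\mathcal D)\to1$ in probability.*

(b) *If $\alpha>(\kappa+1)/2-\nu$, then $\Pr(\widehat A=A)\to1$.*

The condition in (b) implies the one in (a). Under it, the single Gaussian law $p(\beta\mid\mathcal D,\widehat A)$ approximates (1) in total variation.

**Theorem 3 (Square-root threshold).**

(a) *Let $\nu>1/2$. There is a constant $C$ such that, after $p^C$ steps from the empty set, the total variation distance between the Gibbs sampler and the posterior tends to zero in probability.*

(b) *Let $1/3<\nu<1/2$ and $\alpha<\kappa+\nu-1/2$. Fix $\epsilon>0$, and run any reversible local sampler from a cold start for*
$$T=\exp\big(p^{1/2-\nu-\epsilon}\big)$$
*steps. With probability tending to one, every configuration visited has at most $p^{1-2\nu+o(1)}$ members, of which at most $p^{1/2-\nu}$ are informative.*

(c) *For the Gibbs sampler, (b) holds from every start chosen independently of the data and of $A$, including $S=[K]$, once the first $K\log^2K$ steps are discarded.*

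The conditions in (b) say that $m/K\ll n/\sqrt p\ll1$ and $n\gg p^{1/3}$. For every pair $0<\alpha<\kappa$, they hold together with Proposition 2(a) on an interval of $\nu$ ending at $1/2$. On that interval the chain is at total variation distance $1-o(1)$ from the posterior. The exponent $1/2$ in (a) is therefore sharp for every polynomially small informative fraction. If $\alpha>\kappa/2$, the estimator (3) succeeds on such an interval as well.

**Corollary 4 (Transfer is lost).** *Under the conditions of Theorem 3(b), suppose also that $\alpha+\nu>1$. Let $\tilde\beta$ be any weighted average of $\mathbb E[\beta\mid\mathcal D,S]$ over the configurations visited. Then, in probability,*

$$\|\mathbb E[\beta\mid\mathcal D]-\beta\|^2\to\tau_\delta,\qquad \|\tilde\beta-\beta\|^2\to\tau+\tau_\delta .$$

The first limit is the error of an oracle that knows $A$. The second is the error of an analyst who has no sources. For example, take $n=p^{0.4}$, $K=p$, $m=p^{0.8}$ and $\tau_\delta=\tau/10$. The posterior and the statistic (3) both identify $A$. After $\exp(p^{0.09})$ iterations, the sampler's squared error is still eleven times that of the model average it is meant to compute.

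## 4 What a reversible chain can learn

### 4.1 A general inequality

For a chain $P$ reversible with respect to weights $W$, call $Q(x,x')=W(x)P(x,x')$ its *flow*. The flow is symmetric.

**Theorem 5 (No amplification).** *Let $A\subseteq[K]$ contain each index independently with probability $\pi$. For each $A$, let $P_A$ be a reversible chain on a finite set $\mathcal X$, with positive weights $W_A$ and a flow $Q_A$ whose off-diagonal support does not depend on $A$. Suppose that for all $A$, all $x$, and all $x'\neq x$ in that support,*

$$\Big|\log\frac{W_A(x)}{W_\emptyset(x)}\Big|\le1,\qquad \sum_{k\in A}\Big(\log\frac{Q_A(x,x')}{Q_{A\setminus k}(x,x')}\Big)^2\le\Delta^2\le\frac14 .\tag{4}$$

*Attach to each state a set $U(x)\subseteq[K]$ with $|U(x)|\le L$. Start the chain $(x_j)$ at a fixed $x_0$, and put $F=\log\{W_\emptyset(\mathcal X)/W_\emptyset(x_0)\}$. Then for integers $t\ge\max(2,15\pi L)$ and $T\ge2$,*

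$$\Pr\Big(\max_{j\le T}|A\cap U(x_j)|\ge t\Big)\le C\Big\{\frac{1+\Delta^2(F+\log T)}{t}+\Big(\frac{\log T}{t}\Big)^2\Big\},\tag{5}$$

*with $C$ an absolute constant.*

The quantity $F$ is the free energy available at the start. A direct comparison of trajectories would charge for the perturbation at every step, giving a bound linear in $T$. The next lemma charges it only when entropy is dissipated.

**Lemma 6 (Sensitivity is bounded by dissipation).** *Let $W$ be positive weights on $\mathcal X$, and put $F=\log\{W(\mathcal X)/W(x_0)\}$. Let $Q,Q'$ be symmetric flows on the same edges, with $\Delta_e=|\log Q(e)/Q'(e)|\le1/2$. Let $0<\lambda'(x)\le\lambda(x)\le1$ and $\theta_x=\log\{\lambda(x)/\lambda'(x)\}$.*

*Consider the continuous-time process from $x_0$ that jumps from $x$ to $x'$ at rate $Q(x,x')/W(x)$, and to an absorbing copy $x^\dagger$ at rate $\lambda(x)$. Let $\rho_s$ be its law at time $s\ge1$, and define $\rho'_s$ likewise from $(W,Q',\lambda')$. Then*

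$$\mathrm{KL}(\rho_s\|\rho'_s)\le2\sum_e\Delta_e^2\sigma_e+\sum_x\theta_x^2r_x,$$

*where $\sigma_e,r_x\ge0$ depend only on the unprimed process and satisfy*

$$\sum_e\sigma_e\le F+\log s+1,\qquad\sum_xr_x\le1 .$$

Detailed balance is essential here. A walk with bias $\pm\eta$ on a cycle of $\eta^{-2}$ sites preserves the uniform law and has $\eta^2F\to0$ as $\eta\to0$. Yet after a large multiple of $\eta^{-2}$ steps, its position reveals the sign of the bias.

### 4.2 Two properties of the Bayes factors

To apply Theorem 5 we need bounds on $F$ and $\Delta$. Write $\mathrm{Aff}(S,S')=\int\sqrt{d\mathbb P_S\,d\mathbb P_{S'}}$.

**Lemma 7 (Evidence from coherence).** *If $J\subseteq S\setminus S'$ and $B\subseteq S$ are disjoint and $1\le|J|\le|B|$, then*

$$\mathrm{Aff}(S,S')\le C\exp\{-c\,|J|\min(n,a|B|)\}.$$

Thus an incoherent pool much larger than $1/a$ has negligible weight, and $F$ is at most $p^{o(1)}/a$.

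For $\Delta$ we couple the two versions of each source. Hats on $w$ and $v_k$ denote unit vectors. Let $e_k$ be the unit vector along $\hat w-\hat v_k$, so that the reflection $I-2e_ke_k^\top$ exchanges $\hat w$ and $\hat v_k$. From a standard Gaussian design $X_k^\circ$, define

$$y_k^\circ=X_k^\circ v_k+\varepsilon_k,\qquad X_k^\bullet=X_k^\circ(I-2e_ke_k^\top),\qquad y_k^\bullet=X_k^\bullet w+\varepsilon_k .\tag{6}$$

Given the coefficients, $X_k^\bullet$ is again standard Gaussian. Using version $\bullet$ for $k\in A$ and version $\circ$ otherwise therefore reproduces (2). Let $h_A$ be the resulting table. All $2^K$ tables are now defined on one probability space, and the random set $A$ only selects one of them.

**Lemma 8 (Influence of one source).** *Let $1/3<\nu<1/2$, $L'=p^{o(1)}/a$ and $1\le t\le a^{-1/2}$. With probability tending to one, simultaneously for all $A$, $S$ and $k\in A\cap S$ with $|S|\le L'$ and $|A\cap S|\le3t$,*

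$$|h_A(S)-h_{A\setminus k}(S)|\le\eta:=Cat+p^{o(1)}n^{-1/2}.$$

Up to factors $p^{o(1)}$ we have $\Delta^2=t\eta^2$, so the main term of (5) is

$$\eta^2F\approx at^2+p/n^3 .$$

This vanishes when $t\ll\sqrt p/n$ and $n\gg p^{1/3}$, which explains Theorem 3(b).

### 4.3 The planted submatrix posterior

Suppose instead that we observe $Y_{jk}=\sqrt a\,\mathbb 1(j,k\in A)+G_{jk}$ for $1\le j<k\le K$, with independent standard normal $G_{jk}$. The table is $h(S)=\sum_{j<k\in S}(\sqrt a\,Y_{jk}-a/2)$. Take $p=K$ in the conditions on $q$ and $\Lambda$.

**Corollary 9.** *Let $a=K^{-r}$ and $\pi=K^{-s}$, with $0<r/2<s<1$. For every $\epsilon>0$, with probability tending to one, a reversible local sampler from a cold start visits no configuration containing more than $K^{r/2}$ elements of $A$ in its first $\exp(K^{r/2-\epsilon})$ steps.*

Thresholding row sums recovers $A$ when $r+2s<1$. Taking $r$ and $s$ small shows that the sampler misses planted sets of nearly linear size.

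## 5 Discussion

### 5.1 Recommendations

When sources have fewer than $\sqrt p$ observations and few of them are informative, low inclusion frequencies are not evidence against transfer. Agreement among independent runs does not help, since under Theorem 3(b) they agree on the same uninformative estimate of $\beta$.

In the range of Proposition 2(b), the remedy is to start the chain at the set (3). This adds up the weak pairwise evidence before sampling begins, and it leaves the estimand unchanged.

### 5.2 Limits of the results

The lower bound does not cover $n\le p^{1/3}$, or informative fractions above $n/\sqrt p$. Definition 1 excludes systematic scans, deterministic annealing schedules, adaptive proposals, and polynomially high temperatures. The published sampler of Jamshidian and Telesca (2025) uses systematic scans, a pooled nuisance block and horseshoe priors, so it is not literally covered. Theorem 5 makes no assumption on the prior, but Lemma 8 uses rotation invariance.

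The results are asymptotic and do not conflict with the enumeration at $K=10$. They give no lower bound for the generative computation proposed by Polson and Zantedeschi (2026), which could in principle learn (3).

## A Proofs

In A.1 and A.2 constants are absolute. Elsewhere $c,C>0$ depend only on the fixed model parameters. "With overwhelming probability" means with probability at least $1-p^{-D}$, eventually, for every $D$. We use standard Gaussian norm and singular value bounds and the Hoeffding, Bernstein and Hanson–Wright inequalities (Vershynin, 2018).

With overwhelming probability, for all studies and both versions of each source,

$$\|w\|^2,\ \|v_k\|^2=\tau+O(p^{-1/2}\log p),\qquad\|X_k\|\le C\sqrt p,\qquad\|y_k\|^2\le Cn .\tag{7}$$

Put $L_1=\lceil a^{-1}\log^2p\rceil$.

### A.1 Lemma 6

Restrict to the connected component of $x_0$, so that all masses are positive at positive times. Write $f=\rho/W$ on $\mathcal X$ and $\ell=\rho/\rho'$. The divergence $D=\sum\rho\log\ell$ tends to zero with time, because the rates of the two processes are comparable. Its derivative is $\sum\dot\rho\log\ell-\sum\dot\rho'\ell$. We bound the contribution of each transition.

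Take an edge $e=\{x,x'\}$ with $f_x\ge f_{x'}$. Put $d=\log(\ell_x/\ell_{x'})$ and $\psi(z)=e^z-1-z$. The edge contributes

$$\begin{aligned}&-Q(f_x-f_{x'})d+Q'\{f_x(1-e^{-d})+f_{x'}(1-e^{d})\}\\&\qquad=(Q'-Q)(f_x-f_{x'})d-Q'\{f_x\psi(-d)+f_{x'}\psi(d)\}.\end{aligned}$$

We have $\psi\ge0$ and $\psi(-d)\ge\psi(-|d|)$. Also, for $0\le u<1$,

$$\sup_{z\ge0}\{uz-\psi(-z)\}=u+(1-u)\log(1-u)\le u^2 .$$

Apply this with $u=|Q-Q'|(f_x-f_{x'})/(Q'f_x)<1$. The contribution is at most

$$\frac{(Q-Q')^2}{QQ'}\cdot Q\,\frac{(f_x-f_{x'})^2}{f_x}\le2\Delta_e^2\cdot Q\,(f_x-f_{x'})\log\frac{f_x}{f_{x'}} .$$

Define $\sigma_e$ as the integral of $Q(f_x-f_{x'})\log(f_x/f_{x'})$ over $[0,s]$.

With $z=\ell_{x^\dagger}/\ell_x$, absorption at $x$ contributes

$$\rho(x)\{\lambda\log z-\lambda'(z-1)\}\le\rho(x)\lambda\,(\theta_x-1+e^{-\theta_x})\le\rho(x)\lambda\,\theta_x^2 .$$

The integral of $\rho(x)\lambda(x)$ is $r_x=\rho_s(x^\dagger)$, and these numbers sum to at most one.

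It remains to bound $\sum\sigma_e$. Multiplying $W$ and $Q$ by one constant changes neither the process nor $\sigma_e$, so assume $W(\mathcal X)=1/s$. The function $\mathcal E=\sum_xW(x)(f_x\log f_x-f_x)$ starts at $F+\log s-1$ and is always at least $-1$. Its derivative is

$$-\sum_eQ(f_x-f_{x'})\log\frac{f_x}{f_{x'}}-\sum_x\lambda(x)W(x)f_x\log f_x .$$

The last term, including its sign, is at most $1/s$, since $-f\log f\le1$. Integrating gives the bound. □

### A.2 Theorem 5

Put $o(x)=|A\cap U(x)|$, $\theta=2t^{-1}\log(tT)$ and $s=7T$. For each $A$, run the process of Lemma 6 with the common weights $W_\emptyset$, the flow $Q_A$, and absorption rate

$$\lambda_A(x)=\exp\{\theta(\min(o(x),t)-t)\}.$$

Let $Y$ be its state at time $s$, and let $\rho^A$ be the law of $Y$ given $A$. Let $E$ be the event that $Y=x^\dagger$ for some $x$ with $o(x)\ge t/2$.

*Hitting makes $E$ likely.* Ignoring absorption, the process is the chain $P_A$ with steps taken at rate $W_A(x)/W_\emptyset(x)\in[1/e,e]$. Suppose the discrete path reaches $o\ge t$ within $T$ steps. By Markov's inequality, these steps take time at most $2eT$ with conditional probability at least $1/2$. With a further probability at least $e^{-e}(1-e^{-1})$, the next unit of time contains no step and does contain a ring of the absorption clock. The clock rings during $[0,s]$ at a state with $o<t/2$ with probability at most $se^{-\theta t/2}=7/t$. Since $2eT+1\le s$,

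$$\Pr\Big(\max_{j\le T}o(x_j)\ge t\Big)\le C\{\Pr(E)+1/t\}.\tag{8}$$

*The state carries little information.* Let $\gamma_k=\mathbb 1(k\in A)$. These indicators are independent, so the chain rule gives

$$I(A;Y)\le\sum_kI(\gamma_k;Y\mid\gamma_{-k})\le\mathbb E\sum_{k\in A}\mathrm{KL}(\rho^A\|\rho^{A\setminus k}).$$

The second inequality holds because mutual information is at most the average divergence to any fixed law, here the law with $\gamma_k=0$.

Apply Lemma 6 to each term. The numbers $\sigma_e$ and $r_x$ are the same for every $k$. At a given state, at most $t$ deletions change $\log\lambda_A$, each by $\theta$. Hence (4) gives

$$I(A;Y)\le2\Delta^2(F+\log s+1)+t\theta^2 .$$

*Conclusion.* If $A$ and $Y$ were independent, the binomial tail bound would give $E$ probability at most $(2e\pi L/t)^{t/2}\le e^{-t/2}$. By data processing,

$$\Pr(E)\le\frac{I(A;Y)+\log2}{t/2}.$$

Combine this with (8) and $\theta^2\le C/t+8(\log T/t)^2$. □

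### A.3 Lemma 7

The affinity is at most the sum of the square roots of the two error probabilities of any test. Let $u$ be the unit vector along $X_B^\top y_B$. Put $r=\min(1,|B|n/p)^{1/2}$, so that $nr^2=\min(n,a|B|)$. Let

$$V=\sum_i\operatorname{sign}(x_i^\top u)\operatorname{sign}(y_i),$$

summed over the observations in $J$. Decide for $\mathbb P_S$ if $V\ge c_1r|J|n$, or if at least half of the sources in $J$ have $\|y_k\|^2\le n(1+\tau/2)$. The constant $c_1$ is chosen small below.

Under $\mathbb P_S$, condition on $w$ with $\|w\|^2\ge\tau/4$, and put $\varrho=\|w\|/\sqrt{1+\|w\|^2}\ge c$. Given $y_B$, the vector $X_B^\top y_B/\|y_B\|$ is standard Gaussian orthogonally to $\hat w$. Its component along $\hat w$ is normal, with mean $\varrho\|y_B\|/\sqrt{1+\|w\|^2}$ and variance at most one. Thus $u^\top\hat w\ge cr$, except with probability $Ce^{-c|B|n}$.

The product of the signs of two centered jointly Gaussian variables with correlation $z\ge0$ has mean between $z/2$ and $z$. Given $u$ and $w$, the terms of $V$ are therefore independ with mean at least $cr$. For small $c_1$, Hoeffding's inequality bounds the error by $e^{-cr^2|J|n}$.

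If instead $\|w\|^2<\tau/4$, each source in $J$ independently meets the norm condition with probability $1-e^{-cn}$. The error is then at most $e^{-cn|J|}$.

Under $\mathbb P_{S'}$, the sources in $J$ are independent of one another and of $u$. Given $u$ and $v_k$, the $n$ terms from source $k$ are independent. Their common mean is an odd function of $v_k$, bounded in absolute value by $|u^\top\hat v_k|$. Averaging over $v_k$, their sum has moment generating function at most $\exp\{z^2(n+n^2/p)/2\}\le e^{z^2n}$. The first criterion thus errs with probability at most $e^{-cr^2|J|n}$. Each source meets the norm condition with probability at most $2e^{-cn}$, so the second errs with probability at most $e^{-cn|J|}$. □

### A.4 Lemma 8

Given the target and any pool of sources not containing $k$, the working posterior for $w$ is $\mathcal N(\mu,g(I-\Pi))$. Here $0\preceq\Pi\preceq I$, and the rank of $\Pi$ is at most the number of observations. If $(X,y)$ are the stacked data and $\Omega\succeq I+gXX^\top$ is their working covariance, then $\mu=gX^\top\Omega^{-1}y$, so

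$$\|\mu\|^2\le g\|y\|^2 .\tag{9}$$

Let $\Gamma=I+gX_kX_k^\top$, which is the same for both versions in (6). Adding source $k$ increases $h$ by

$$\Psi=\log\mathcal N(y_k;b,\Gamma-M)-\log\mathcal N(y_k;0,\Gamma),\qquad b=X_k\mu,\quad M=gX_k\Pi X_k^\top .\tag{10}$$

For the pool $S\setminus k$, we therefore have $h_A(S)-h_{A\setminus k}(S)=\Psi^\bullet-\Psi^\circ$.

On the line segment between the two values of $(y_k,b,M)$ we have $\Gamma-M\succeq I$. Differentiating (10) along it gives

$$\begin{aligned}|\Psi^\bullet-\Psi^\circ|\le\sup\big[&\|y_k-b\|\,\|b^\bullet-b^\circ\|+(n+\|y_k-b\|^2)\|M^\bullet-M^\circ\|\\&+(\|M\|\|y_k\|+\|b\|)\|y_k^\bullet-y_k^\circ\|\big].\end{aligned}\tag{11}$$

The matrix $X_k^\circ$ is independent of $(\mu,\Pi,w,v_k)$. Except with probability $Ce^{-n}$, it multiplies the norm of each of $\mu,e_k,\Pi e_k,\hat v_k$ by at most $C\sqrt n$. Also $y_k^\bullet-y_k^\circ=(\|w\|-\|v_k\|)X_k^\circ\hat v_k$. Expanding the reflection and using (7),

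$$\begin{gathered}\|b^\circ\|\le C\sqrt n\,\|\mu\|,\qquad \|b^\bullet-b^\circ\|\le C\sqrt n\,|e_k^\top\mu|,\\ \|M^\bullet-M^\circ\|\le Cn/p,\qquad\|y_k^\bullet-y_k^\circ\|\le C\sqrt{n/p}\,\log p .\end{gathered}\tag{12}$$

Formulas (9)–(12) hold for a fixed pool of any size.

Now let $|S|\le L'$, and put $N=L'n$, so that $N/p=p^{o(1)}/n$. There are at most $\exp(CL'\log p)$ triples $(S,A\cap S,k)$. Since $\nu>1/3$, we have $L'\log p=o(n)$. Events with failure probability $Ce^{-n}$ therefore hold for all triples at once. In particular the rank bound gives $\|M^\circ\|\le CN/p$. By (7) and (9), $\|\mu\|^2\le CN/p$.

To bound $e_k^\top\mu$, let $(\mu_1,\Pi_1)$ be the posterior parameters from the sources in $S\setminus A$ alone, without the target. The vector $e_k$ is uniform on the sphere and independent of them. With probability tending to one, for all triples,

$$|e_k^\top\mu_1|\le C\|\mu_1\|\sqrt{L'\log p/p}\le C\sqrt{NL'\log p}\,/p .$$

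Let $(X',y')$ stack the target and the other informative members of $S$. These have at most $3tn$ rows, and

$$\mu=\mu_1+g(I-\Pi_1)X'^\top\Omega'^{-1}(y'-X'\mu_1)$$

for a matrix $\Omega'\succeq I$. The design $X'$ is standard Gaussian and independent of $(\mu_1,\Pi_1,e_k)$. Except with probability $Ce^{-n}$, both $\|X'(I-\Pi_1)e_k\|$ and $\|y'-X'\mu_1\|$ are at most $C\sqrt{tn}$. Hence

$$n|e_k^\top\mu|\le CaL'\sqrt{\log p/n}+Cat .$$

In (11) we now have $\|y_k-b\|\le C\sqrt n$ and $\|M\|\|y_k\|+\|b\|\le p^{o(1)}$. Its three terms are at most $Cat+p^{o(1)}n^{-1/2}$, $Ca$ and $p^{o(1)}\sqrt{n/p}$. Finally, $\sqrt{n/p}\le n^{-1/2}$. □

### A.5 Theorem 3(b) and Corollary 9

*Step 1: the reference table.* The table $h_\emptyset$ is computed from data with law $\mathbb P_\emptyset$, so $\mathbb Ee^{h_\emptyset(S)/2}=\mathrm{Aff}(S,\emptyset)$. For $|S|\ge2$, split $S$ in half and apply Lemma 7. For singletons use $\mathrm{Aff}\le1$. Markov's inequality at level $K^{-2|S|}$ and a union bound show that, with probability tending to one,

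$$h_\emptyset(S)\le C|S|\log p-c|S|\min(n,a|S|)\quad\text{for all }S.\tag{13}$$

Given the designs, let $\Omega$ and $\Omega_d$ be the covariances of the responses in $S\cup\{0\}$ under $\mathbb P_S$ and $\mathbb P_\emptyset$. Both dominate $I$. They differ only by the off-diagonal blocks $gX_jX_k^\top$. The sum of the two directed divergences between these Gaussian laws is

$$\tfrac12\operatorname{tr}\{(\Omega^{-1}-\Omega_d^{-1})(\Omega_d-\Omega)\}\le\tfrac12\|\Omega-\Omega_d\|_F^2 ,\tag{14}$$

whose expectation is at most $Ca(|S|+1)^2$. Since $\mathbb E[h_\emptyset(S)_+]\le\mathbb Ee^{h_\emptyset(S)}=1$,

$$\mathbb E[(-h_\emptyset(S))_+]\le1+Ca(|S|+1)^2 .\tag{15}$$

Let $L_0=\Lambda L_1$. By (13), uniformly in $b\in[1/\Lambda,1]$, the ratio $q(S)e^{bh_\emptyset(S)}/q(\emptyset)$ is at most $e^{C|S|\log p}$ for every $S$. For $|S|\ge L_0$ it is at most $e^{-c|S|\log^2p}$. Its sum over $S$ is therefore at most $e^{CL_0\log p}$.

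Apply (15) and Markov's inequality to the starting configurations, and write $W_\emptyset=W_{h_\emptyset}$. There is a deterministic $L=p^{o(1)}/a$, with $L\ge L_0$, such that with probability tending to one

$$F\le L,\qquad\frac{W_\emptyset\{x:\max_i|S_i|>L\}}{W_\emptyset(x_0)}\le\Lambda e^{L}\sum_{|S|>L}e^{-c|S|\log^2p}\le e^{-L}.\tag{16}$$

*Step 2: a tapered table.* We may assume $\epsilon$ is small. Take $t=\lfloor p^{1/2-\nu-\epsilon/2}\rfloor$. The condition $\alpha<\kappa+\nu-1/2$ then gives $t\ge15\pi\Lambda L$, and also $t\ge\Lambda$.

Condition on all the variables in (6) and on the target data. Assume that (16) holds, and that the conclusion of Lemma 8 holds with $L'=L+\Lambda$. This conditioning leaves the law of $A$ unchanged.

Let $\chi$ equal one on $[0,2t]$, zero on $[3t,\infty)$, and be linear in between. For $|S|\le L'$ put

$$\tilde h_A(S)=h_\emptyset(S)+\chi(|A\cap S|)\{h_A(S)-h_\emptyset(S)\},$$

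and put $\tilde h_A(S)=h_\emptyset(S)$ otherwise. Then $\|\tilde h_A-h_\emptyset\|_\infty\le3t\eta$. For each $S$, at most $3t$ single deletions from $A$ change $\tilde h_A(S)$, each by at most $4\eta$.

Run the sampler on $\tilde h_A$. Its log flows satisfy the inequality in (S) with total weight at most $2\Lambda$, because $\log W_h$ adds weight at most $\Lambda$. For a given edge, a single deletion thus changes the log flow by at most $8\Lambda\eta$. The absolute changes sum over $k\in A$ to at most $24\Lambda t\eta$. Also,

$$\Lambda^2t\eta\le p^{o(1)}(at^2+t/\sqrt n)\to0 .$$

So (4) holds with $\Delta^2=192\Lambda^2t\eta^2$.

*Step 3: applying Theorem 5.* Let $U(x)=\bigcup_iS_i$ if every $|S_i|\le L$, and $U(x)=\emptyset$ otherwise. Then $|U(x)|\le\Lambda L$. We have $\log T=o(t)$ and

$$\Delta^2(F+\log T)/t\le p^{o(1)}\big(p^{-\epsilon}+p^{1-3\nu}\big)\to0 .$$

By Theorem 5, the tapered chain reaches $|A\cap U(x)|\ge t$ with probability $o(1)$.

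Every reversible chain satisfies $P^j(x_0,x)\le W(x)/W(x_0)$. By (4) and (16), the tapered chain therefore reaches a configuration larger than $L$ with probability at most $e^2Te^{-L}=o(1)$.

Until one of these two events occurs, (L) ensures that the sampler reads only entries with $|S|\le L'$ and $|A\cap S|\le2t$. On those entries $\tilde h_A=h_A$. The true and tapered chains can thus be coupled to agree up to that time. This proves Theorem 3(b).

*Corollary 9.* Here $\mathbb Ee^{h_\emptyset(S)/2}=\exp\{-a\binom{|S|}2/8\}$ and $\mathbb Eh_\emptyset(S)=-a\binom{|S|}2/2$. These give (13), with $n=\infty$, and (15). Moreover $h_A(S)-h_\emptyset(S)=a\binom{|A\cap S|}2$, so the conclusion of Lemma 8 holds with $\eta=3at$. Steps 1–3 now apply with $t=\lfloor K^{r/2-\epsilon/2}\rfloor$. The condition $s>r/2$ gives $t\ge15\pi\Lambda L$ for small $\epsilon$. □

### A.6 Theorem 3(c)

We claim that for fixed $S$ with $|S|\ge L_1$ and fixed $k\notin S$, with overwhelming probability,

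$$h(S\cup k)-h(S)\le-c\log^2p .\tag{17}$$

Given this, consider the ideal trajectory that deletes each selected member and adds nothing, stopping at size $L_1$. It is independent of the data and of $A$. With probability tending to one it stops within $K\log^2K$ steps. By (17) and a union bound, the Gibbs sampler follows it. Its endpoint is a cold start for $\Lambda=2\log^2p$, and (b) applies. A start of size at most $L_1$ is already cold.

To prove (17), use (10) for the pool $S$. Put $N=|S|n$ and $\zeta=N/(N+p)$, so that $n\zeta\ge c\log^2p$. All bounds below hold with overwhelming probability.

*The noninformative version.* If $N\le p/4$, the pooled design has all singular values of order $\sqrt p$, and $\|y\|^2\ge cN$. Hence $\|\mu\|^2\ge c\zeta$ and $\|b^\circ\|^2\ge cn\zeta$.

If $N>p/4$, compare with a sub-pool having between $p/5$ and $p/4$ rows. Since $\Pi$ increases with the pool, $\operatorname{tr}\Pi\ge cp$. Thus $\operatorname{tr}M^\circ\ge cn$ and $\|M^\circ\|_F^2\ge cn$.

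Given the pool and $X_k^\circ$, we have $y_k^\circ\sim\mathcal N(0,\Gamma)$. Both covariances in (10) lie between $I$ and $CI$. The Gaussian affinity formula therefore gives the conditional bound

$$\mathbb Ee^{\Psi^\circ/2}\le\exp\{-c\|b^\circ\|^2-c\|M^\circ\|_F^2\}\le e^{-cn\zeta}.$$

By Markov's inequality, $\Psi^\circ\le-cn\zeta$.

*The informative version.* Let $\Omega_0$ be the identity, except for the target block $I+g_\delta X_0X_0^\top$. Put $H=X^\top\Omega_0^{-1}X+g^{-1}I$. Then $\mu=Gy$ with $G=H^{-1}X^\top\Omega_0^{-1}$. We have $H\succeq c(N+p)I$ and $GG^\top\preceq H^{-1}$, so

$$\|G\|^2\le C/(N+p),\qquad\|G\|_F^2\le C\zeta .$$

Let $\tilde X$ be $X$ with the noninformative rows set to zero. Since $|S|$ is polynomially large and $\pi$ is polynomially small, $\tilde X$ has at most $N'=(|A\cap S|+1)n\le p^{-c}N$ nonzero rows. Write $y=\tilde Xw+y'$. Given the designs and $A$, the vector $y'$ is centered Gaussian, independent of $w$, with covariance at most $CI$. Moreover,

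$$0\le g\operatorname{tr}(G\tilde X)\le g\|H^{-1}\|\|\tilde X\|_F^2\le Cp^{-c}\zeta,\qquad g\|G\tilde X\|_F\le C\sqrt{\zeta/p}.$$

Gaussian concentration and the Hanson–Wright inequality give $\|\mu\|\le C\sqrt\zeta\log p$ and

$$|w^\top\mu|+|v_k^\top\mu|\le Cp^{-c}\zeta+C\sqrt{\zeta/p}\,\log^2p\le p^{-c'}\zeta .$$

The last step uses $\zeta p\ge p/n$. Since $\|\hat w-\hat v_k\|\ge1$, the same bound holds for $|e_k^\top\mu|$ up to a constant. Equations (11) and (12), with $\|M\|\le C$, now give $|\Psi^\bullet-\Psi^\circ|=o(n\zeta)$. This proves (17). □

### A.7 Proposition 2

(a) With probability tending to one, $|A|\ge4L_1$. Condition on such an $A$. For $S\ne A$, let $D$ be the larger of $S\setminus A$ and $A\setminus S$.

If $|D|\ge2L_1$, split $D$ in half to obtain $J$ and $B$. Otherwise take $J=D$ and $B=S\cap A$, which has at least $2L_1$ elements. In both cases Lemma 7 gives $\mathrm{Aff}(S,A)\le\exp(-c|S\triangle A|\log^2p)$. Hence

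$$\mathbb E\sum_{S\ne A}\Big\{\frac{p(S\mid\mathcal D)}{p(A\mid\mathcal D)}\Big\}^{1/2}\le\sum_{j\ge1}\big(Kp^{C_0}e^{-c\log^2p}\big)^j\le e^{-c'\log^2p}.\tag{18}$$

(b) Here $mn\ge p^c\sqrt{Kp}$. With probability tending to one, the following bounds hold for all $k$.

By the conditional Gaussian description in A.3, the informative part of $\sum_{j\ne k}z_j$ has component at least $cmn$ along $\hat w$. Its norm is at most $C(mn+\sqrt{mnp})$.

The other terms are independent and rotation invariant, are independent of $w$, and have norms at most $C\sqrt{np}$. Their sum has norm at most $C\sqrt{Knp}\log p$. Its component along $\hat w$ is $O(\sqrt{Kn}\log^2p)=o(mn)$. Thus

$$u_k^\top\hat w\ge c\min\{1,\ p^c/(\sqrt n\log p)\}.$$

Given the coefficients and $A$, the vector $u_k$ is independent of source $k$. By Bernstein's inequality, $u_k^\top z_k$ is within $C\sqrt{n\log p}$ of $nu_k^\top w$ if $k\in A$, and of $nu_k^\top v_k$ otherwise. The first mean is of larger order than $\sqrt n\log p$. The second is $O(n\sqrt{\log p/p})=O(\sqrt{n\log p})$. □

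### A.8 Theorem 3(a)

Now $a$ is a positive power of $p$, and $a\le n$. Condition on $A$ with $|A|\ge4$. For a singleton, $\|\Omega-\Omega_d\|_F^2\le Cn_0n/p$ with overwhelming probability. Equation (14) and the Hanson–Wright inequality then give $|h(\{k\})|\le1$ for every $k$.

Fix a nonempty $S\subseteq A$ and $k\notin S$. The increment $h(S\cup k)-h(S)$ is the log likelihood ratio of two laws for these studies and the target, one of which is true. By Lemma 7 their affinity is at most $Ce^{-ca}$. Except with probability $e^{-c'a}$, the increment is therefore at least $c'a$ if $k\in A$, and at most $-c'a$ otherwise. Similarly, $h(\{j,k\})\le-c'a$ for any two noninformative sources. So all pairs inside $A$ have $h\ge c'a-1$, and all other pairs have $h\le-c'a+1$.

Starting from the empty set, the chain moves among sets of size at most one until it enters a pair. In polynomially many steps it enters a wrong pair with probability $o(1)$. From any set of size at most one, it enters a pair inside $A$ within three steps with probability at least $p^{-C}$. It therefore does so in polynomial time.

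From that pair, consider the ideal trajectory that adds each selected member of $A$ and otherwise stays put. It reaches $A$ within $K\log^2K$ steps with probability tending to one. For each fixed initial pair, it is independent of the data given $A$. Apply the increment bound with a union bound over the initial pair and over polynomially many steps. The Gibbs sampler follows the ideal trajectory, and is at $A$ at time $p^C$ with probability tending to one. Proposition 2(a) completes the proof. □

### A.9 Corollary 4

As in (9),

$$\|\mathbb E[\beta\mid\mathcal D,S]\|^2\le(g+g_\delta)\|y_{S\cup\{0\}}\|^2\le C(|S|+1)n/p .$$

By Theorem 3(b), this tends to zero uniformly over the configurations visited. Hence $\|\tilde\beta-\beta\|^2\to\tau+\tau_\delta$.

The same bound and (18) show that $\|\mathbb E[\beta\mid\mathcal D]-\mathbb E[\beta\mid\mathcal D,A]\|\to0$. Given $A$ and the designs, the oracle error is a centered Gaussian vector with covariance at most $(g+g_\delta)I$. Its squared norm therefore concentrates at the trace of that covariance.

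The trace is at least $g_\delta(p-n_0)$, even if $w$ is revealed. It is at most $\tau_\delta+\operatorname{tr}(X_A^\top X_A)^{-1}$, the risk of least squares on the informative sources. Both bounds tend to $\tau_\delta$, since $mn/p\to\infty$. □
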